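# Recovery of sparsest signals from Kronecker measurements via $\ell^q$-minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $\ell^p$-minimization recovers all $s$-sparse vectors for each of two matrices. We show that $\ell^q$-minimization does the same for their Kronecker product when $q\le cp/\ln(2s)$, and that this order is optimal. We also find the sharp trade-off between exponent and sparsity, and prove that $\ell^1$-recovery of all $s$-sparse vectors always passes to the product if and only if $s\le 7$.

## 1. Introduction and Main Results

For a real vector or array $x$ and $0<q<\infty$, put $\|x\|_q=(\sum_i|x_i|^q)^{1/q}$. Let $x_S$ be obtained from $x$ by setting the entries outside $S$ to zero. The spectral norm of a matrix $M$ is written $\|M\|_{\rm op}$. For $0<q\le1$, let $\mathcal N(q,s)$ be the class of real matrices $A$, of any size, such that every $x$ with at most $s$ nonzero entries is the unique solution of

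$$\min\|y\|_q\quad\text{subject to}\quad Ay=Ax.$$

By the work of Gribonval and Nielsen [6] (see also [4, Lemma 2.2]), $A\in\mathcal N(q,s)$ if and only if

$$\|h_S\|_q<\|h_{S^c}\|_q\quad\text{for all } h\in\ker A\setminus\{0\}\text{ and } \#S\le s, \tag{1.1}$$

and $\mathcal N(p,s)\subset\mathcal N(q,s)$ for $q\le p$. Following Sun [14], we consider the critical exponent

$$q_s(A)=\sup\{q\in(0,1]:\ A\in\mathcal N(q,s)\},\qquad \sup\emptyset=0.$$

Sun proved that $q_s(A)>0$ exactly when $A$ is injective on $s$-sparse vectors, that is, when any $2s$ of its columns are independent.

This last property passes from $A_1$ and $A_2$ to the Kronecker product $A_1\otimes A_2$, which is the separable measurement map $X\mapsto A_1XA_2^T$ [9]. Hence positivity of the critical exponent passes to the product as well. We ask how much of its size survives:

> *How small can $q_s(A_1\otimes A_2)$ be, given recovery exponents for $A_1$ and $A_2$?*

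Arrays with a single nonzero row or column show that $q_s(A_1\otimes A_2)\le\min_l q_s(A_l)$. For the opposite direction, let $0<p_1,p_2\le 1$ and $1\le k\le s$, and define

$$Q(p_1,p_2;s,k)=\inf\{q_k(A_1\otimes A_2):\ A_1\in\mathcal N(p_1,s),\ A_2\in\mathcal N(p_2,s)\}.$$

Our first result gives the order of $Q$ uniformly in all four parameters.

**Theorem 1.1.** *There is an absolute constant $C$ such that, with $p=\min(p_1,p_2)$,*

$$\frac{p}{48}\,\frac{\ln(2s/k)}{\ln(2s)}\le Q(p_1,p_2;s,k)\le Cp\,\frac{\ln(2s/k)}{\ln(2s)}.$$

*In particular, $Q(p_1,p_2;s,s)$ has order $p/\ln(2s)$.*

The earlier sufficient conditions for Kronecker products that we know of require more from the factors than recovery. They use the coherence [9] or the restricted isometry constants [3]. Restricted isometry bounds multiply under Kronecker products, so [14] gives an exponent of order $(1-\delta_{2s}(A_1))(1-\delta_{2s}(A_2))$, which does not depend on $s$. The optimal relation between $q$ and $\delta_{2s}$ is given in [2, 17].

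The restricted isometry property is stronger than the null space property, even after preconditioning [1]. Theorem 1.1 shows that under (1.1) alone a logarithm is lost, and no more. For factors in $\mathcal N(1,s)$, Friedland, Li and Schonfeld [5] recover sparse arrays by a sequence of $\ell^1$-problems, one direction at a time. Their result does not concern the single minimization problem for $A_1\otimes A_2$. The $\ell^1$ null space property of Kronecker products is also discussed in the note [8].

Our second result is a recovery guarantee for any number of factors.

**Theorem 1.2.** *Let $A_l\in\mathcal N(p_l,s)$ for $1\le l\le d$, and put $\alpha=1+\sum_{l=1}^d(1/p_l-1)$. Then*

$$A_1\otimes\cdots\otimes A_d\in\mathcal N(q,s)\quad\text{for}\quad q=\frac1{8\alpha\ln(2s)}.$$

*If $s=1$, the same holds for $q=1/\alpha$.*

If $\ell^1$-minimization succeeds for every factor, then $\alpha=1$. In that case the exponent $1/(8\ln(2s))$ works regardless of the number and sizes of the factors.

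For two factors we write

$$\alpha=\frac1{p_1}+\frac1{p_2}-1,\qquad \beta=\min\Big\{\frac1{p_1},\ \frac1{p_2},\ \frac1{2p_1}+\frac1{2p_2}-\frac14\Big\}. \tag{1.2}$$

With $p=\min(p_1,p_2)$, these numbers satisfy

$$\frac1p\le\alpha\le\frac2p,\qquad \beta\ge\frac34,\qquad \alpha-\beta\ge\frac1{2p}-\frac14\ge\frac1{4p}. \tag{1.3}$$

Our third result determines $Q$ asymptotically, including the constant, whenever $s/k\to\infty$.

**Theorem 1.3.** *There is an absolute constant $C_0$ such that, for $s\ge2$ and $1\le k\le s$,*

$$\frac{\ln(s/(2k))}{\alpha\ln(10s)-\beta\ln k}\le Q(p_1,p_2;s,k)\le\frac{\ln(C_0s/k)}{\alpha\ln s-\beta\ln k}. \tag{1.4}$$

*The upper bound is realized by factors with $O(s)$ columns.*

**Corollary 1.4.** *We have $Q(p_1,p_2;s,1)=1/\alpha$ for every $s$, and*

$$\lim_{s\to\infty}Q(p_1,p_2;s,\lceil s^\gamma\rceil)=\frac{1-\gamma}{\alpha-\beta\gamma},\qquad 0\le\gamma<1.$$

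For example, let $p_1=p_2=1$ and $0<q<1$. By (1.4), the sparsity that $\ell^q$-minimization is guaranteed to handle for the product has order $s^{4(1-q)/(4-3q)}$. For $q=1/2$ this is $s^{4/5}$. At $q=1$ the guaranteed sparsity stays bounded, and our fourth result gives its value.

**Theorem 1.5.**

(i) *If $s\le7$ and $A_1,A_2\in\mathcal N(1,s)$, then $A_1\otimes A_2\in\mathcal N(1,s)$.*

(ii) *For every $s$ there is an explicit $A\in\mathcal N(1,s)$ with $q_8(A\otimes A)<1$.*

The lower bound in (1.4) comes from our last result, an inequality on the null space of a Kronecker product.

**Theorem 1.6.** *Let $A_l\in\mathcal N(p_l,s)$ for $l=1,2$, and let $A_1HA_2^T=0$. Then for all index sets $I,J$ with at most $s$ elements each,*

$$\|H_{I\times J}\|_{1/\beta}\le5\cdot2^{\alpha}\,\|H_{(I\times J)^c}\|_{1/\alpha}. \tag{1.5}$$

The examples in Section 2.3, with $k=1$ and $k=s$, show that one can neither decrease $\alpha$ nor increase $\beta$ in (1.5) while keeping a constant independent of $s$.

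Both exponents have classical relatives. The number $1/\alpha$ is the convexity exponent in Turpin's work on tensor products of $p$-normed spaces [16]; see [10] for that work and for Kalton's examples in the opposite direction. Our case $k=1$ is a finite-dimensional counterpart of those results. For $p_1=p_2=1$, the number $1/\beta$ is Littlewood's $4/3$, and the last step in the proof of (1.5) follows the Hardy–Littlewood inequalities for bilinear forms [7]. We also use Maurey's factorization theorem [11] and Kashin's Euclidean sections [12, 15]. Step 1 in the proof of Theorem 1.2 is a quantitative form of an argument for the Kruskal rank of Khatri–Rao products [13].

We do not determine the best constant in Theorem 1.1 for $k=s$, nor the best dependence on $d$ in Theorem 1.2.

## 2. Proofs

We prove Theorems 1.6, 1.2, 1.3, 1.1 and 1.5, in that order.

Write $\mathcal R(A)=(\ker A)^\perp$ for the row space of $A$. An array $H=(H_\nu)$, $\nu=(\nu_1,\dots,\nu_d)$, lies in the kernel of $A_1\otimes\cdots\otimes A_d$ if and only if

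$$\sum_\nu H_\nu f^1(\nu_1)\cdots f^d(\nu_d)=0\quad\text{for all } f^l\in\mathcal R(A_l). \tag{2.1}$$

If $0<p\le r$, $v_i>0$ and $\sum_iv_i\le1$, then Hölder's inequality gives

$$\|h\|_p\le\Big(\sum_iv_i^{1-r/p}|h_i|^r\Big)^{1/r}. \tag{2.2}$$

### 2.1. Proof of Theorem 1.6

We use two lemmas. The first is a case of Maurey's theorem. We include its proof to obtain a constant independent of $p$.

**Lemma 2.1.** *Let $0<p\le1$. Let $(u_i)$ be a finite family of nonzero vectors in a finite-dimensional Hilbert space, with $\sum_i|\langle u_i,h\rangle|^p\le\|h\|^p$ for all $h$. Then there are $\omega_i>0$ with $\sum_i\omega_i\le1$ and*

$$\sum_i\omega_i^{1-2/p}\langle u_i,h\rangle^2\le4\|h\|^2\quad\text{for all }h.$$

*Proof.* We may assume that the family is nonempty. Let $\Sigma$ maximize $\sum_i\langle\Sigma u_i,u_i\rangle^{p/2}$ among positive semidefinite operators of trace one. Denote the maximum by $F$, and put $\sigma_i=\langle\Sigma u_i,u_i\rangle$. Each $\sigma_i$ is positive. Otherwise a step of length $t$ towards the normalized identity would gain a multiple of $t^{p/2}$ and lose only $O(t)$.

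A standard normal variable $g$ has $\mathbb E\ln|g|=-0.635\ldots>-\ln2$, so $\mathbb E|g|^p\ge2^{-p}$ by Jensen's inequality. If $G$ is a centered Gaussian vector with covariance $\Sigma$, it follows that

$$2^{-p}F\le\mathbb E\sum_i|\langle u_i,G\rangle|^p\le\mathbb E\|G\|^p\le1.$$

For a unit vector $h$, differentiating along $(1-t)\Sigma+t\,h\otimes h$ at $t=0$ gives

$$\sum_i\sigma_i^{p/2-1}\langle u_i,h\rangle^2\le F.$$

With $\omega_i=\sigma_i^{p/2}/F$ this becomes $\sum_i\omega_i^{1-2/p}\langle u_i,h\rangle^2\le F^{2/p}\le4$. ∎

**Lemma 2.2.** *Let $A\in\mathcal N(p,s)$ have $n$ columns, let $\#I\le s$, and let $v_1,\dots,v_n>0$ have sum at most one. There are $w_i>0$, $i\in I$, with sum at most two, such that every $\phi\in\mathbb R^I$ has an extension $f\in\mathcal R(A)$ satisfying*

$$\sum_{i=1}^nv_i^{2/p-1}f_i^2\le5\sum_{i\in I}w_i^{2/p-1}\phi_i^2.$$

*Proof.* For $h\in\ker A$ put $\|h\|^2=\sum_{i\notin I}v_i^{1-2/p}h_i^2$. By (1.1) and (2.2),

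$$\|h_I\|_p\le\|h_{I^c}\|_p\le\|h\|.$$

In particular, $\|\cdot\|$ is a Hilbert norm on $\ker A$. Apply Lemma 2.1 to those functionals $h\mapsto h_i$, $i\in I$, that are nonzero on $\ker A$, and put $\omega_i=0$ for the others. With $w_i=\omega_i+v_i$ we obtain

$$\sum_{i\in I}w_i^{1-2/p}h_i^2\le4\|h\|^2.$$

Let $B^2=\sum_{i\in I}w_i^{2/p-1}\phi_i^2$. By the Cauchy–Schwarz inequality, the functional $h\mapsto-\sum_{i\in I}\phi_ih_i$ has norm at most $2B$ on $\ker A$. It can therefore be written as $\sum_{i\notin I}f_ih_i$ with $\sum_{i\notin I}v_i^{2/p-1}f_i^2\le4B^2$.

Put $f=\phi$ on $I$. Then $f\perp\ker A$. Since $v_i\le w_i$, the indices in $I$ contribute at most $B^2$ to the required sum. ∎

*Proof of Theorem 1.6.* Let $X=H_{I\times J}$ and $Z=H-X$. By homogeneity, it is enough to show that $\|Z\|_{1/\alpha}<1$ implies $\|X\|_{1/\beta}\le5\cdot2^\alpha$.

Put $\pi_{ij}=|Z_{ij}|^{1/\alpha}$. Choose positive weights $v_i\ge\sum_j\pi_{ij}$ and $\tilde v_j\ge\sum_i\pi_{ij}$, each family having sum at most one. By (1.2),

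$$|Z_{ij}|\le\pi_{ij}\,v_i^{1/p_1-1}\,\tilde v_j^{\,1/p_2-1}.$$

Lemma 2.2, applied to $A_1$ and $A_2$, provides weights $w$ on $I$ and $\tilde w$ on $J$. Let $f,g$ be the corresponding extensions of $\phi\in\mathbb R^I$ and $\psi\in\mathbb R^J$. Since $f^THg=0$, the Cauchy–Schwarz inequality with respect to $\pi$ gives

$$\begin{aligned}
|\phi^TX\psi|=|f^TZg|
&\le\Big(\sum_iv_i^{2/p_1-1}f_i^2\Big)^{1/2}\Big(\sum_j\tilde v_j^{\,2/p_2-1}g_j^2\Big)^{1/2}\\
&\le5\Big(\sum_{i\in I}w_i^{2/p_1-1}\phi_i^2\Big)^{1/2}\Big(\sum_{j\in J}\tilde w_j^{\,2/p_2-1}\psi_j^2\Big)^{1/2}.
\end{aligned}$$

Put $u=w/2$ and $\tilde u=\tilde w/2$, so that each has sum at most one. The last estimate says that

$$X_{ij}=5\cdot2^\alpha\,u_i^{1/p_1-1/2}\,Y_{ij}\,\tilde u_j^{\,1/p_2-1/2}\quad\text{with }\|Y\|_{\rm op}\le1.$$

By (1.2), the numbers $1/p_1-\beta$ and $1/p_2-\beta$ are nonnegative and have sum at least $1/2$. Choose $0\le b_l\le1/p_l-\beta$ with $b_1+b_2=1/2$. Then

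$$|X_{ij}|\le5\cdot2^\alpha\,(u_iY_{ij}^2)^{b_1}(\tilde u_jY_{ij}^2)^{b_2}(u_i\tilde u_j)^{\beta-1/2}.$$

The rows and columns of $Y$ have Euclidean norm at most one, so each of the three arrays in parentheses has sum at most one. Their exponents are nonnegative and add up to $\beta$. Hölder's inequality now gives $\|X\|_{1/\beta}\le5\cdot2^\alpha$. ∎

### 2.2. Proof of Theorem 1.2

The following lemma produces vectors of the row space with up to $2s-2$ prescribed zeros.

**Lemma 2.3.** *Let $A\in\mathcal N(p,s)$, $\#I\le2s-1$ and $i_0\in I$. Let $v_i\ge0$, $i\notin I$, have sum at most one. Then some $f\in\mathcal R(A)$ satisfies $f(i_0)=1$, vanishes on $I\setminus\{i_0\}$, and obeys*

$$|f(i)|<v_i^{1-1/p}\quad\text{whenever } i\notin I\text{ and }v_i>0.$$

*Proof.* Deleting columns preserves (1.1), and every vector in the row space of the resulting submatrix extends to a vector in $\mathcal R(A)$. So we may assume that all $v_i$ are positive.

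Let $0\ne h\in\ker A$. Let $S$ consist of $i_0$ and the positions of the $s-1$ largest entries of $|h|$ in $I\setminus\{i_0\}$, or all of these positions if there are fewer. Then $\|h_{I\setminus S}\|_p\le\|h_{S\setminus\{i_0\}}\|_p$. Hence (1.1) and (2.2) give

$$|h_{i_0}|<\|h_{I^c}\|_p\le\sum_{i\notin I}v_i^{1-1/p}|h_i|.$$

The right side is thus a norm on $\ker A$. By compactness, the functional $h\mapsto-h_{i_0}$ has norm less than one with respect to it. By the Hahn–Banach theorem, this functional equals $\sum_{i\notin I}f(i)h_i$ with $|f(i)|<v_i^{1-1/p}$. Giving $f$ the prescribed values on $I$ makes it orthogonal to $\ker A$. ∎

*Proof of Theorem 1.2.* Suppose that a nonzero array $H$ satisfies (2.1) and violates (1.1). Normalize it so that $\max_\nu|H_\nu|=1$. We may take $S$ in (1.1) to be any set of positions of $s$ largest entries in modulus.

**Case I: $s=1$ and $q=1/\alpha$.** There is an index $\mu$ with $|H_\mu|=1\ge\sum_{\nu\ne\mu}|H_\nu|^q$. Apply Lemma 2.3 to $A_l$ with $I=\{\mu_l\}$ and $v_i=\sum_{\nu:\,\nu_l=i}|H_\nu|^q$ for $i\ne\mu_l$. If $H_\nu\ne0$, the resulting vectors satisfy

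$$|f^l(\nu_l)|\le|H_\nu|^{-q(1/p_l-1)},$$

with strict inequality when $\nu_l\ne\mu_l$.

Each nonzero term of (2.1) with $\nu\ne\mu$ therefore has modulus less than $|H_\nu|^{1-q(\alpha-1)}=|H_\nu|^q$. These terms cannot cancel the term $\nu=\mu$, which is a contradiction. The assertion for the smaller exponent $1/(8\alpha\ln2)$ follows by monotonicity.

**Case II: $s\ge2$ and $q=1/(8\alpha\ln(2s))$.** Put

$$\theta=1-q\alpha,\qquad\tau=(2/3)^{1/q},\qquad\varepsilon=(2s)^\alpha\tau^\theta.$$

We have $0.9\le\theta<1$ and $\tau\le(2s)^{-3.24\alpha}$. Consequently

$$\tau\le\varepsilon\le(2s)^{-1.9\alpha}<1,\qquad \varepsilon^\theta\le(2s)^{-3\alpha/2}\le(4s)^{-\alpha}. \tag{2.3}$$

The failure of (1.1) gives $\|H\|_q^q\le2s$. We may thus apply Lemma 2.3 to $A_l$ with the weights $v_i=(2s)^{-1}\sum_{\nu:\,\nu_l=i}|H_\nu|^q$. For any admissible $I$ and $i_0$, the resulting vector satisfies

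$$|f^l(\nu_l)|\le\big(2s|H_\nu|^{-q}\big)^{1/p_l-1}\quad\text{whenever }H_\nu\ne0. \tag{2.4}$$

This includes the case $\nu_l\in I$, because the right side is at least one.

*Step 1: all entries of modulus greater than $\varepsilon$ lie on one line.* Here a line is a set of indices obtained by fixing all coordinates but one.

The set $\Gamma=\{\nu:|H_\nu|>\tau\}$ has at most $3s-1$ elements, since $\tau^q=2/3$. Call a line *heavy* if it contains at least $2s$ points of $\Gamma$. Two distinct lines share at most one point, so there is at most one heavy line.

Let $\mu\in\Gamma$ lie on no heavy line. We assign to each $\nu\in\Gamma\setminus\{\mu\}$ a direction $l$ with $\nu_l\ne\mu_l$, using each direction at most $2s-2$ times. First treat the points that differ from $\mu$ in only one coordinate. Their directions are forced, and the limit is respected because no line through $\mu$ is heavy. Then treat the other points one by one. Each has at least two admissible directions. These cannot both be full, since at most $3s-3<4s-4$ points have been assigned before.

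By Lemma 2.3, choose $f^l$ with $f^l(\mu_l)=1$ and with $f^l(\nu_l)=0$ for all $\nu$ assigned to $l$. In (2.1), all terms indexed by $\Gamma\setminus\{\mu\}$ vanish. Hence (2.4) yields

$$|H_\mu|\le(2s)^{\alpha-1}\sum_{\nu\notin\Gamma}|H_\nu|^{\theta+q}\le(2s)^\alpha\tau^\theta=\varepsilon.$$

Since $H$ has an entry of modulus one, a heavy line exists. All entries off this line have modulus at most $\varepsilon$.

*Step 2: reduction to one factor.* Relabel the factors so that the heavy line consists of the indices $(i,\mu_2,\dots,\mu_d)$. Write $p=p_1$, and note that $p\alpha\ge1$ and $q<p$. Let $x$ be the vector of entries of $H$ on the line, and let $E$ be the part of $H$ off the line.

For $l\ge2$, take $f^l$ from Lemma 2.3 with $I=\{\mu_l\}$. By (2.1), we have $x+e\in\ker A_1$, where

$$e_i=\sum_{\nu:\,\nu_1=i}E_\nu f^2(\nu_2)\cdots f^d(\nu_d).$$

Since $\sum_{l\ge2}(1/p_l-1)=\alpha-1/p$, the estimates (2.3) and (2.4) give

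$$\|e\|_p^p\le(2s)^{p\alpha-1}\sum_\nu|E_\nu|^{p\theta+q}\le\frac{2^{-p\alpha}}{2s}\|E\|_q^q\le\frac{\|E\|_q^q}{4s}\le\frac12. \tag{2.5}$$

In particular $x+e\ne0$, because $x$ has an entry of modulus one.

Let $T$ index $s$ largest entries of $|x|$, and put $t=\min_{i\in T}|x_i|\in(0,1]$. Apply (1.1) for $A_1$ to $x+e$. The $p$-triangle inequality and (2.5) give

$$\|x_T\|_p^p<\|x_{T^c}\|_p^p+\|e\|_p^p\le t^{p-q}\|x_{T^c}\|_q^q+\frac{\|E\|_q^q}{4s}. \tag{2.6}$$

The left side is at least $1$ and the right side is at most $2s\,t^{p-q}+1/2$. Thus $t^{p-q}>1/(4s)$. Insert this in (2.6) and use $t^{p-q}\|x_T\|_q^q\le\|x_T\|_p^p$. We obtain

$$\|x_T\|_q^q<\|x_{T^c}\|_q^q+\|E\|_q^q. \tag{2.7}$$

Finally, $p\theta\le p-q$, so (2.3) gives

$$t^{p\theta}\ge t^{p-q}>\frac1{4s}\ge\varepsilon^{p\theta}.$$

Hence $t>\varepsilon$, and the entries of $x_T$ are $s$ largest entries of the whole array $H$. Now (2.7) contradicts the choice of $H$. ∎

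### 2.3. Proofs of Theorem 1.3 and Corollary 1.4

Put $L=\alpha\ln s-\beta\ln k$. By (1.3), $L>0$ and $L\ge\alpha\ln(s/k)$.

*The lower bound.* We may assume that $2k<s$. Let $q$ be the left side of (1.4). Then

$$0<q<\frac1\alpha\le\frac1\beta,\qquad 10^\alpha e^L=\Big(\frac{s}{2k}\Big)^{1/q}.$$

Let $H\ne0$ satisfy $A_1HA_2^T=0$. Let $I$ and $J$ be the rows and columns occupied by $s$ largest entries of $|H|$, or by all entries if there are fewer. Every entry of $Z=H_{(I\times J)^c}$ has modulus at most $s^{-1/q}\|H\|_q$, and $\|Z\|_q<\|H\|_q$. Therefore

$$\|Z\|_{1/\alpha}<s^{\alpha-1/q}\|H\|_q.$$

Let $S\subset I\times J$ index $k$ largest entries. Hölder's inequality, Theorem 1.6 and the bound $5\cdot2^\alpha\le10^\alpha$ give

$$\|H_S\|_q\le k^{1/q-\beta}\|H_{I\times J}\|_{1/\beta}<10^\alpha e^L\Big(\frac ks\Big)^{1/q}\|H\|_q=2^{-1/q}\|H\|_q.$$

This is (1.1), so $A_1\otimes A_2\in\mathcal N(q,k)$.

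*The upper bound.* We use Kashin's theorem in the following form [12, 15]. There is an absolute constant $c_0\in(0,1)$ such that, for every $m\ge1$ and $N=3m$, a uniformly random $2m$-dimensional subspace of $\mathbb R^N$ has, with probability greater than $1/2$, the property that all its vectors satisfy

$$\|h\|_1\ge c_0\sqrt N\,\|h\|_2. \tag{2.8}$$

Take $m=\lceil6/c_0^2\rceil s$. Split a random orthogonal $N\times N$ matrix into three $m\times N$ blocks $W_0,W_1,W_2$. By a union bound, we can fix the matrix so that (2.8) holds on both $\ker W_1$ and $\ker W_2$.

Let $R$ be a $k_1\times k_2$ matrix with entries $\pm1$, where $k_1k_2\le k$. It will be chosen below. Put $\lambda_l=(s/k_l)^{1/p_l-1/2}$ and define matrices $M_l$ of size $k_l\times m$ by

$$M_1=\frac{\lambda_1}{\|R\|_{\rm op}}\,(R\ \ 0),\qquad M_2=\lambda_2\,(\mathrm{Id}\ \ 0).$$

The two factors are

$$A_l=\begin{pmatrix}\mathrm{Id}&-M_lW_0\\0&W_l\end{pmatrix},\qquad l=1,2.$$

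We check that $A_l\in\mathcal N(p,s)$ for $p=p_l$. Up to scaling, a nonzero null vector has the form $z=(M_lW_0h,h)$ with $h\in\ker W_l$ and $\|h\|_2=1$. Hölder's inequality and (2.8) give

$$\|h\|_p^p\ge\|h\|_1^{2-p}\ge(c_0^2N)^{1-p/2}\ge4s^{1-p/2}.$$

Any $s$ entries of $h$ contribute at most $s^{1-p/2}$ to $\|h\|_p^p$. Moreover,

$$\|M_lW_0h\|_p^p\le k_l^{1-p/2}\lambda_l^p=s^{1-p/2}.$$

So for $\#S\le s$ we have $\|z_S\|_p^p\le2s^{1-p/2}$ and $\|z_{S^c}\|_p^p\ge3s^{1-p/2}$, which proves (1.1).

Since $W_0W_0^T=\mathrm{Id}$ and $W_iW_j^T=0$ for $i\ne j$, block multiplication shows that $A_1HA_2^T=0$ for

$$H=\begin{pmatrix}M_1M_2^T&0\\0&-\mathrm{Id}_N\end{pmatrix}.$$

Here $M_1M_2^T=\xi R$, where

$$\xi=s^\alpha\,k_1^{1/2-1/p_1}\,k_2^{1/2-1/p_2}\big/\|R\|_{\rm op}.$$

We choose $R$ according to which term attains the minimum in (1.2).

- If $\beta=1/p_1$, take a column of $k$ ones.
- If $\beta=1/p_2$, take a row of $k$ ones.
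- Otherwise take a Hadamard matrix of order $2^j$, where $k/4<4^j\le k$. Its spectral norm is $2^{j/2}$.

In each case $k/4<k_1k_2\le k$ and $\xi=s^\alpha(k_1k_2)^{-\beta}\ge e^L$. If $A_1\otimes A_2\in\mathcal N(q,k)$, then (1.1), applied to the upper left block of $H$, forces $(k/4)e^{qL}<N$. This proves the upper bound with $C_0=12\lceil6/c_0^2\rceil$. ∎

*Proof of Corollary 1.4.* The limit follows directly from (1.4). Theorem 1.2 for sparsity one gives $Q(p_1,p_2;s,1)\ge1/\alpha$. On the other hand, $Q(p_1,p_2;s,1)$ is nondecreasing in $s$ and tends to $1/\alpha$. So it equals $1/\alpha$ for every $s$. ∎

### 2.4. Proof of Theorem 1.1

If $k>s/8$, then $\ln(2s/k)<3$. Theorem 1.2 and (1.3) give $Q\ge p/(16\ln(2s))$, which implies the lower bound.

If $k\le s/8$, then

$$\ln\frac{s}{2k}\ge\frac12\ln\frac{2s}{k},\qquad \alpha\ln(10s)\le\frac4p\ln(2s),$$

and the lower bound follows from (1.4).

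For the upper bound, let $s\ge2$. By (1.3),

$$\alpha\ln s-\beta\ln k\ge(\alpha-\beta)\ln s\ge\frac{\ln(2s)}{8p}.$$

Also $\ln(C_0s/k)\le(\log_2C_0)\ln(2s/k)$. Thus (1.4) gives the claim with $C=8\log_2C_0$. For $s=1$, Corollary 1.4 gives $Q=1/\alpha\le p$. ∎

### 2.5. Proof of Theorem 1.5

The number seven comes from the following lemma.

**Lemma 2.4.** *Any prescription of signs at no more than seven positions of a finite rectangle $I\times J$ extends to a sign matrix with at most two distinct rows up to sign.*

*Proof.* The conclusion is symmetric in rows and columns. Indeed, if all rows are among $\pm\rho,\pm\rho'$, then column $j$ is determined up to sign by $\rho_j\rho_j'$. In particular, any extension works if $\#I\le2$ or $\#J\le2$.

Otherwise we use induction on $\#I+\#J$. If a row has at most one prescribed entry, delete it, extend the rest, and restore it as a suitably signed copy of another row. Columns are treated in the same way.

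In the remaining case, every row and column has at least two prescribed entries, so $\#I=\#J=3$. There are then two free positions, lying in different rows and different columns. Their two rows are both prescribed in only one column, so they can be completed to agree up to sign. ∎

*Proof of (i).* Let $H\ne0$ satisfy $A_1HA_2^T=0$, and let $1\le\#S\le s\le7$. Let $I$ and $J$ be the rows and columns meeting $S$. Prescribe on $S$ the signs of $H$, choosing arbitrarily at zero entries.

By Lemma 2.4 these signs extend to a matrix $\sigma$ on $I\times J$ of the following form. For some $I'\subset I$ and sign vectors $\epsilon,\rho,\rho'$, row $i$ equals $\epsilon_i\rho$ if $i\in I'$, and equals $\epsilon_i\rho'$ otherwise.

By (1.1) and the Hahn–Banach argument of Lemma 2.3, every sign vector on at most $s$ indices extends to a vector of $\mathcal R(A_l)$ whose other entries have modulus less than one. Let $f_\pm\in\mathcal R(A_1)$ be such extensions of the vectors equal to $\epsilon$ on $I'$ and to $\pm\epsilon$ on $I\setminus I'$. Let $g,g'\in\mathcal R(A_2)$ be such extensions of $\rho,\rho'$. Put

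$$\Phi=\frac{f_++f_-}{2}\,g^T+\frac{f_+-f_-}{2}\,g'^T.$$

Then $\Phi=\sigma$ on $I\times J$. At every other position,

$$|\Phi_{ij}|\le\max(|f_+(i)|,|f_-(i)|)\,\max(|g(j)|,|g'(j)|)<1.$$

By (2.1), $\sum_{i,j}\Phi_{ij}H_{ij}=0$. The columns of $A_1$ indexed by $I$ are independent, and so are those of $A_2$ indexed by $J$. Hence $H$ has a nonzero entry outside $I\times J$. It follows that

$$\|H_S\|_1=-\sum_{(i,j)\notin S}\Phi_{ij}H_{ij}<\|H_{S^c}\|_1.\qquad∎$$

*Proof of (ii).* Let

$$P=\begin{pmatrix}1&1&1\\1&1&-1\\1&-1&1\\1&-1&-1\end{pmatrix},\qquad X=\begin{pmatrix}2&2&2\\2&2&-2\\1&-1&0\end{pmatrix},$$

$$U=\begin{pmatrix}1&1&1&1&1&1\\1&1&-1&-1&1&1\\1&-1&1&-1&1&-1\\0&0&1&-1&1&-1\end{pmatrix},\qquad V=\begin{pmatrix}1&1&1&-1&1&1\\1&1&-1&1&1&1\\1&-1&1&0&0&0\\1&-1&0&1&-1&1\end{pmatrix}.$$

Then $\|Px\|_\infty=\|x\|_1$ for all $x\in\mathbb R^3$, and

$$PXP^T=\begin{pmatrix}8&8&2&2\\8&8&-2&-2\\4&-4&6&-2\\4&-4&2&-6\end{pmatrix}=2UV^T. \tag{2.9}$$

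Put $D=(U\ \ V)$ and $N=41s$. Define $A$ on $\mathbb R^3\times(\mathbb R^{12})^N$ by

$$A(x,y_1,\dots,y_N)=\Big(Px+\tfrac{19}{20}D(y_1+\dots+y_N),\ y_1-y_2,\ \dots,\ y_{N-1}-y_N\Big).$$

A nonzero null vector has the form $h=(x,y/N,\dots,y/N)$ with $y\ne0$ and

$$\|x\|_1=\tfrac{19}{20}\|Dy\|_\infty\le\tfrac{19}{20}\|y\|_1.$$

For $\#S\le s$ we therefore have

$$\|h_S\|_1\le\Big(\frac{19}{20}+\frac1{41}\Big)\|y\|_1<\frac{40}{41}\|y\|_1\le\|h_{S^c}\|_1.$$

Thus $A\in\mathcal N(1,s)$.

Let $e_1,\dots,e_{12}$ be the standard basis of $\mathbb R^{12}$, and put $z_j=\frac{20}{19N}(0,e_j,\dots,e_j)$. Then $Az_j=(De_j,0,\dots,0)$ and $\|z_j\|_1=20/19$. Set

$$Z=2\sum_{j=1}^6z_jz_{j+6}^T,$$

and let $\tilde X$ be $X$ padded with zeros to the size of $Z$. By (2.9), $AZA^T=A\tilde XA^T$. The array $\tilde X$ has eight nonzero entries, and

$$\|Z\|_1\le12\Big(\frac{20}{19}\Big)^2<14=\|\tilde X\|_1.$$

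By continuity, $\|Z\|_q<\|\tilde X\|_q$ for all $q$ close to one. Hence $q_8(A\otimes A)<1$. ∎
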